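# A Short Proof of Superlinear Convergence for Inexact Secant Methods with a Line Search Filter

Claude

*Autonomous unpublished manuscript*

Wang and Cai stated a superlinear convergence theorem for three inexact secant algorithms with a line search filter. We give a self-contained proof that needs no penalty function and no quadratic model. Once the error, suitably measured, is small and no larger than at any earlier iterate, the unit step is accepted and reproduces this situation. The rate is one-step Q-superlinear for all three algorithms, with BFGS or DFP updating on projected gradient differences. As in the original, we assume convergence to a regular second-order minimizer, with bounded Hessian approximations that are uniformly positive on the tangent spaces and satisfy a Dennis–Moré condition. We also state two conditions that the original theorem leaves implicit: the residuals become negligible, and the exit for ill-conditioning is eventually inactive. Examples show that the residual condition cannot be omitted and that the one-step rate can fail with unprojected gradient differences.

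## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Our subject is the local behavior of three methods for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0. \tag{1}$$

A filter, as introduced by Fletcher and Leyffer [2], compares each trial point with a list of earlier iterates. A local analysis must show that this list eventually stops rejecting unit steps. Wächter and Biegler [3, 4] proved this for a line search method with second-order corrections. Ulbrich [5] showed, for a trust-region method, that corrections are unnecessary when the filter uses the Lagrangian.

The search directions studied here come from the secant methods of Fontecilla [6], which converge two-step Q-superlinearly. For related methods, examples of Byrd [7] and Yuan [8] show that a one-step rate can fail. Wang and Cai [1] combined these directions with a Lagrangian filter and with inexact solves in the sense of [9].

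The proof of Theorem 1 in [1] compares a penalty function with a quadratic model, treating each algorithm separately. It extends the comparison to sums of up to four steps and then appeals to the arguments of Lemmas 4.5 and 4.6 and Theorem 4.7 of [4]. We replace this chain by one lemma about the quantity

$$N_k=\max\{\|x_k-x^*\|^2,\ \rho\|c(x_k)\|\},$$

where $\rho$ is a small constant. Suppose that $j$ and $k$ are large and $N_k\le N_j$. If the second term determines $N_j$, the unit step from $x_k$ improves on $x_j$ in feasibility. If the first does, it improves on $x_j$ in the Lagrangian. It therefore suffices to wait for a running minimum of $N_k$.

The closest earlier analyses are [4, 5], and the plan of finding one good iterate and continuing by induction comes from them. Our Lemma 1 is the classical argument of Dennis and Moré [10] and of Boggs, Tolle, and Wang [11]. The check of the Armijo condition follows the idea used in [1, 4], and the fact that feasible iterates never enter the filter is from [3]. Lemma 3 has no counterpart in [1] and serves only to improve the two-step rate to a one-step rate. It uses traces as in Powell [12] and a summation as in [10]. Everything we use from these works is proved below.

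Section 2 recalls the algorithms, and Section 3 contains the assumptions and the proof. Section 4 gives two examples, which the proof does not need, and Section 5 concludes.

## 2. Algorithms

Write $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$, $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $h=\frac12\|c\|^2$. A subscript $k$ denotes evaluation at $(x_k,\lambda_k)$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Given the symmetric Hessian approximation $W_k$, put

$$S_k=(A_k^TW_k^{-1}A_k)^{-1},\qquad V_k=W_k^{-1}A_kS_k,\qquad Y_k=A_k(A_k^TA_k)^{-1}.$$

Thus $A_k^TV_k=A_k^TY_k=I$ and $W_kV_k=A_kS_k$. The search direction is $d_k=u_k+v_k$, where

$$W_k\hat u_k=-g_k-A_k\lambda_{k+1}+r_k,\qquad u_k=P_k\hat u_k,\qquad \|r_k\|\le\eta_k\|c_k\|, \tag{2}$$

with $0\le\eta_k\le t$ and the following choices.

| | $\lambda_{k+1}$ | $P_k$ | $v_k$ |
|---|---|---|---|
| ALG 1 | $-V_k^Tg_k$ | $I$ | $-V_kc_k$ |
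| ALG 2 | $-Y_k^Tg_k$ | $I-V_kA_k^T$ | $-Y_kc_k$ |
| ALG 3 | $S_kc_k-V_k^Tg_k$ | $I-Y_kA_k^T$ | $-V_kc_k$ |

Algorithm 1 of [1] starts from $W_0=I$ and, in its Step 10, sets

$$y_k=P_k[\nabla_x\mathcal L(x_k+u_k,\lambda_k)-\nabla_x\mathcal L(x_k,\lambda_k)]. \tag{3}$$

The preliminary scheme (2f) of [1] omits $P_k$ and uses $\lambda_{k+1}$. That variant is covered by Remark 1 and Example 2. One of the following updates is used throughout, with the index $k$ suppressed on the right:

$$\begin{aligned}
\text{BFGS:}\quad W_{k+1}&=W-\frac{Wuu^TW}{u^TWu}+\frac{yy^T}{y^Tu},\\
\text{DFP:}\quad W_{k+1}&=\Big(I-\frac{yu^T}{y^Tu}\Big)W\Big(I-\frac{uy^T}{y^Tu}\Big)+\frac{yy^T}{y^Tu}.
\end{aligned} \tag{4}$$

If $u_k=0$, we take $W_{k+1}=W_k$. In every case $W_{k+1}u_k=y_k$.

The line search has constants $\beta\in(0,\frac12)$, $\gamma_h,\gamma_{\mathcal L}\in(0,1)$, $\tau_1,\nu>0$, $s_h>1$, and $s_{\mathcal L}>2s_h$. The bound on $\eta_k$ satisfies $0<t<(1-\gamma_h)/(1+\gamma_h)$. With

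$$m_k(\alpha)=\alpha(g_k^Td_k-\lambda_k^Tc_k)+\alpha(1-\alpha)c_k^T(\lambda_{k+1}-\lambda_k),$$

the *switching condition* for a step size $\alpha$ is

$$m_k(\alpha)<0\quad\text{and}\quad[-m_k(\alpha)]^{s_{\mathcal L}}\alpha^{1-s_{\mathcal L}}>\tau_1h_k^{s_h}. \tag{5}$$

We regard the filter as a set of earlier indices. A superscript $+$ denotes evaluation at the trial pair $(x_k+d_k,\lambda_{k+1})$. We say that this pair *passes* the index $j$ if

$$h_k^+<(1-\gamma_h)h_j\quad\text{or}\quad\mathcal L_k^+<\mathcal L_j-\gamma_{\mathcal L}h_j. \tag{6}$$

The unit step is tried first. It is accepted, giving $x_{k+1}=x_k+d_k$, whenever the following two conditions hold.

- **(A1)** $h_k^+<\nu$, and the trial pair passes every index in the filter.
- **(A2)** If (5) holds for $\alpha=1$, then the Armijo condition $\mathcal L_k^+\le\mathcal L_k+\beta m_k(1)$ holds. Otherwise, the trial pair passes $k$.

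After a rejection, the method backtracks and may call a restoration phase, which must return a point with $h_{k+1}<h_k$. Restoration is also called if the linear system is judged too ill-conditioned. The index $k$ joins the filter only if restoration is called or (5) fails for the accepted step size. No other feature of the line search matters here.

## 3. Convergence Analysis

As in [1], we consider an infinite run with $(x_k,\lambda_k)\to(x^*,\lambda^*)$, where $x^*$ is a local solution of (1). Let $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$, which is denoted by $W^*$ in [1].

### 3.1. Assumptions L

- **L1.** $f$ and $c$ are $C^2$ near $x^*$.
- **L2.** $\nabla_x\mathcal L(x^*,\lambda^*)=0$.
- **L3.** $A(x^*)$ has rank $m$.
- **L4.** $H$ is positive definite on $\ker A(x^*)^T$. The $W_k$ are bounded, and for some $\kappa>0$ we have $u^TW_ku\ge\kappa\|u\|^2$ whenever $A_k^Tu=0$.
- **L5.** $[W_k-\nabla^2_{xx}\mathcal L(x_k,\lambda_{k+1})]d_k=o(\|d_k\|)$.

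These are the assumptions listed in [1]. The analysis there relies on two more.

- **L6.** $r_k=o(\|c_k\|)$, and for ALG 1 and ALG 3 also $W_k^{-1}r_k=o(\|c_k\|)$.
- **L7.** The exit for ill-conditioning is taken only finitely often.

All three lemmas of [1] assume $\eta_k=O(\|d_k\|)$, and equations (10) and (18) there treat $W_k^{-1}$ as bounded. Condition L6 asks for less. Without it the theorem is false, as Example 1 shows. Condition L7 is the usual convention [3, 4] for a test that [1] leaves unspecified. It ensures that the unit step is tried at all.

### 3.2. Local Convergence

Write $\equiv$ for equality modulo the range of $A_k$. By (2), $W_k\hat u_k+g_k\equiv r_k$. Moreover, $A_k^T\hat u_k$ equals $A_k^TW_k^{-1}r_k$ for ALG 1 and $A_k^TW_k^{-1}r_k-c_k$ for ALG 3. Since $W_kV_k=A_kS_k$, the table gives

$$\begin{array}{lll}
\text{ALG 1:}&A_k^Td_k+c_k=A_k^TW_k^{-1}r_k,&W_kd_k+g_k\equiv r_k,\\
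\text{ALG 2:}&A_k^Td_k+c_k=0,&W_kd_k+g_k\equiv r_k-W_kY_kc_k,\\
\text{ALG 3:}&A_k^Td_k+c_k=0,&W_kd_k+g_k\equiv r_k+W_kY_k(c_k-A_k^TW_k^{-1}r_k).
\end{array} \tag{7}$$

At a feasible iterate $r_k=0$, so

$$c_k=0\quad\Longrightarrow\quad A_k^Td_k=0,\quad W_kd_k+g_k\equiv0,\quad g_k^Td_k=-d_k^TW_kd_k. \tag{8}$$

By (8) and L4, a feasible iterate has $d_k=0$ exactly when it is a KKT point. The sequence $x_k$ is then constant from that index on, and there is nothing to prove. We therefore assume that no iterate is a KKT point.

Put $e_k=x_k-x^*\ne0$ and $e_k^+=e_k+d_k$. Let $\sigma=0,-1,1$ for ALG 1, 2, 3, respectively.

**Lemma 1.** *Under L1–L7, we have $d_k=O(\|e_k\|)$ and, for some constant $C>0$,*

$$A_k^Te_k^+=o(\|e_k\|),\qquad He_k^+\equiv\sigma W_kY_kc_k+o(\|e_k\|), \tag{9}$$

$$e_k^+=O(\|\sigma c_k\|)+o(\|e_k\|),\qquad\|c_k^+\|\le C\|e_k\|^2+o(\|c_k\|). \tag{10}$$

*Proof.* Taylor's formula and L5 give

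$$g_k+A_k\lambda^*=He_k+o(\|e_k\|),\quad c_k=A_k^Te_k+o(\|e_k\|),\quad W_kd_k=Hd_k+o(\|d_k\|).$$

Substituting these in (7) and using L6, we obtain (9) with remainders $o(\|e_k\|+\|d_k\|)$. By L3 and L4, the matrices $\begin{pmatrix}H&A_k\\A_k^T&0\end{pmatrix}$ have a nonsingular limit. Hence

$$e_k+d_k=O(\|\sigma c_k\|)+o(\|e_k\|+\|d_k\|).$$

Since $c_k=O(\|e_k\|)$, this forces $d_k=O(\|e_k\|)$, which proves (9) and the first part of (10). The second part follows from $c_k^+=c_k+A_k^Td_k+O(\|d_k\|^2)$, (7), and L6. $\square$

The next lemma is the whole analysis of the line search.

**Lemma 2.** *Under L1–L7, the unit step is accepted for all large $k$.*

*Proof.* Normalize $f(x^*)=0$. As $(x,\lambda)\to(x^*,\lambda^*)$, with $e=x-x^*$,

$$\mathcal L(x,\lambda)=\mathcal L(x,\lambda^*)+(\lambda-\lambda^*)^Tc(x)=\tfrac12e^THe+o(\|e\|^2+\|c(x)\|). \tag{11}$$

Set $\rho=(1-\gamma_h)/(2C)$ and $N_k=\max\{\|e_k\|^2,\rho\|c_k\|\}$. Since $\|c_k\|^2=o(N_k)$, (10) and (11) give, for large $k$,

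$$\|e_k^+\|^2=o(N_k),\qquad\rho\|c_k^+\|<(1-\gamma_h)N_k,\qquad\mathcal L_k^+=o(N_k). \tag{12}$$

Along the indices with $N_j=\|e_j\|^2$, we have $c_j=O(\|e_j\|^2)$ and hence $A(x^*)^Te_j=o(\|e_j\|)$. By L3, L4, and (11), there is $\mu>0$ such that, for large $j$,

$$N_j=\|e_j\|^2\quad\Longrightarrow\quad e_j^THe_j\ge4\mu N_j\ \text{ and }\ \mathcal L_j-\gamma_{\mathcal L}h_j\ge\mu N_j. \tag{13}$$

*Late indices.* Choose $J$ so that, from index $J$ on, (13), the middle inequality of (12), and $\mathcal L_k^+<\mu N_k$ all hold. Let $j,k\ge J$ and $N_k\le N_j$. If $N_j=\rho\|c_j\|$, then $\|c_k^+\|<(1-\gamma_h)\|c_j\|$, so $h_k^+<(1-\gamma_h)h_j$. Otherwise,

$$\mathcal L_k^+<\mu N_k\le\mu N_j\le\mathcal L_j-\gamma_{\mathcal L}h_j.$$

In both cases the trial pair passes $j$.

*Early indices.* An index with $h_j=0$ never joins the filter. Indeed, restoration cannot reduce $h_j$, and (8) gives $m_j(\alpha)=-\alpha d_j^TW_jd_j<0$, so (5) holds for every step size. Since $h_k^+\to0$, for large $k$ we have $h_k^+<\nu$ and the trial pair passes all filter indices $j<J$.

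*The Armijo condition.* Since $A_k^Td_k=O(\|c_k\|)$,

$$m_k(1)=(g_k+A_k\lambda^*)^Td_k+O(\|c_k\|)=e_k^THd_k+o(\|e_k\|^2)+O(\|c_k\|). \tag{14}$$

In particular, $m_k(1)\to0$. Along the indices where (5) holds for $\alpha=1$, the inequality $s_{\mathcal L}>2s_h$ gives $c_k=o(|m_k(1)|)$. Then (14) gives $m_k(1)=O(\|e_k\|^2)$, so $c_k=o(\|e_k\|^2)$. Thus eventually $N_k=\|e_k\|^2$, and $d_k=-e_k+o(\|e_k\|)$ by (12). It follows from (11)–(14) that, for all large such $k$,

$$\mathcal L_k^+-\mathcal L_k-\beta m_k(1)=(\beta-\tfrac12)e_k^THe_k+o(\|e_k\|^2)<0.$$

*Induction.* Since $0<N_k\to0$, there are arbitrarily large $k$ with $N_k=\min_{j\le k}N_j$. For every sufficiently large such $k$, the three preceding paragraphs give (A1) and (A2), so the unit step is accepted. Then $N_{k+1}<N_k$ by (12), so $k+1$ is again such an index. $\square$

For large $k$ we now have $e_{k+1}=e_k^+$. By (10), $e_{k+1}=O(\|e_k\|)$ and $c_{k+1}=o(\|e_k\|)$. Applying (10) once more gives

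$$\|e_{k+2}\|=o(\|e_k\|),\qquad\text{and hence}\qquad\sum_k\|d_k\|<\infty. \tag{15}$$

This is already superlinear convergence in the two-step sense of [6]. The one-step rate for ALG 2 and ALG 3 needs one property of the updates.

**Lemma 3.** *Under L1–L7, for ALG 2 and ALG 3, the $V_k$ are bounded. With BFGS updating, $(W_{k+1}-W_k)A_k\to0$. With DFP updating, $V_{k+1}-V_k\to0$.*

*Proof.* The columns of $D=Y_k-V_k$ lie in $\ker A_k^T$, so

$$\kappa\|D\|^2\le\operatorname{tr}D^TW_kD=\operatorname{tr}D^TW_kY_k\le\|D\|\,\|W_kY_k\|.$$

Hence $V_k$ and $S_k=V_k^TW_kV_k$ are bounded. In what follows $k$ is large, so $A_{k+1}-A_k=O(\|d_k\|)$. For both algorithms $A_k^TP_k=0$, so $A_k^Tu_k=A_k^Ty_k=0$.

*BFGS.* Let $w_k=W_ku_k/(u_k^TW_ku_k)^{1/2}$, or $w_k=0$ if $u_k=0$. These vectors are bounded by L4, and (4) gives $(W_k-W_{k+1})A_k=w_kw_k^TA_k$. Therefore

$$\|A_k^Tw_k\|^2=\operatorname{tr}A_k^TW_kA_k-\operatorname{tr}A_{k+1}^TW_{k+1}A_{k+1}+O(\|d_k\|).$$

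By (15), the right side has bounded partial sums. Thus $A_k^Tw_k\to0$, which proves the claim.

*DFP.* Since $A_{k+1}^Tu_k=O(\|d_k\|\|u_k\|)$, the secant equation and L4 give

$$y_k^Tu_k=u_k^TW_{k+1}u_k\ge\tfrac\kappa2\|u_k\|^2,\qquad y_k^TV_{k+1}=u_k^TA_{k+1}S_{k+1}=O(\|d_k\|\|u_k\|).$$

Multiplying (4) by $V_{k+1}^T$ and $V_{k+1}$ therefore yields $S_{k+1}=V_{k+1}^TW_kV_{k+1}+O(\|d_k\|)$. This also holds if $u_k=0$. Put $\Delta_k=V_{k+1}-V_k$. Then $A_k^T\Delta_k=O(\|d_k\|)$, and so $V_k^TW_k\Delta_k=S_kA_k^T\Delta_k=O(\|d_k\|)$. Using L4, we get

$$\operatorname{tr}S_{k+1}-\operatorname{tr}S_k=\operatorname{tr}\Delta_k^TW_k\Delta_k+O(\|d_k\|)\ge\kappa\|\Delta_k\|^2-O(\|d_k\|).$$

Summation and (15) give $\Delta_k\to0$. $\square$

**Theorem 1.** *Let ALG 1, ALG 2, or ALG 3 be run as in Section 2, with (3) and either update in (4). Suppose that $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and L1–L7 hold. Then, unless $x^*$ is reached in finitely many steps, the unit step is accepted for all large $k$ and*

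$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof.* Acceptance is Lemma 2. For ALG 1, the rate is (10) with $\sigma=0$.

For ALG 2 and ALG 3, suppose that $\|e_k\|=O(\|e_{k+1}\|)$ along a subsequence. There $c_{k+1}=o(\|e_{k+1}\|)$, so $v_{k+1}=o(\|e_{k+1}\|)$. By (10), both $d_{k+1}$ and $u_{k+1}$ then equal $-e_{k+1}+o(\|e_{k+1}\|)$. Pass to a further subsequence on which

$$\frac{e_{k+1}}{\|e_{k+1}\|}\to\xi,\qquad\frac{\sigma c_k}{\|e_{k+1}\|}\to b,\qquad(W_k,W_{k+1},W_{k+2},V_k)\to(W,W',W'',V).$$

Let $A$ and $Y$ be the limits of $A_k$ and $Y_k$. From (9),

$$A^T\xi=0,\qquad z^TH\xi=z^TWYb\quad\text{for all }z\in\ker A^T. \tag{16}$$

It suffices to show that $\xi^TWYb=0$. Taking $z=\xi$ then gives $\xi^TH\xi=0$, which contradicts L4 because $\|\xi\|=1$.

*BFGS.* The identity $A_{k+1}^TW_{k+2}u_{k+1}=A_{k+1}^Ty_{k+1}=0$ gives $A^TW''\xi=0$. By Lemma 3, $WA=W''A$. Hence $\xi^TWY=0$.

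*DFP.* By Lemma 3, $V_{k+1}$ and $V_{k+2}$ also tend to $V$. The columns of $WV$, $W'V$, and $W''V$ therefore lie in the range of $A$. Assumption L5 at $k+1$, and the secant equation together with (3), give

$$W'\xi=H\xi,\qquad W''\xi=(I-RA^T)H\xi,$$

where $R=V$ for ALG 2 and $R=Y$ for ALG 3. Multiplying both equations by $V^T$ gives $V^TH\xi=0$ and then $(V^TR)A^TH\xi=0$. The matrix $V^TR$ equals $V^TV$ or $(A^TA)^{-1}$, so it is nonsingular, and $A^TH\xi=0$.

Consequently, $z=(Y-V)b\in\ker A^T$ satisfies $z^TH\xi=0$. By (16), $z^TWz=z^TWYb=0$, so $z=0$ by L4. Hence $\xi^TWYb=\xi^TWVb=0$. $\square$

**Remark 1.** Lemmas 1 and 2 and the two-step rate (15) do not depend on how the $W_k$ are generated. Neither does the one-step rate for ALG 1. Under L1–L7, these conclusions therefore also hold with the unprojected $y_k$ of [1, (2f)].

## 4. Examples

In both examples $x=(a,b)\in\mathbb R^2$, $x^*=0$, and $\lambda_0=\lambda^*=0$.

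**Example 1 (L6 cannot be omitted).** Apply ALG 1 to $f=a^2/2+b^p/p$ and $c=b$, with $p=2$ or $p=4$. Start at $(0,b_0)$ with $b_0>0$ small, and choose $r_k=W_k(0,tb_k)^T$. Unit steps give

$$x_k=(0,t^kb_0),\qquad W_k=\operatorname{diag}(1,\omega_k),\qquad\omega_0=1,\qquad\omega_{k+1}=\frac{(1+t)^{p-1}-1}{t}\,b_k^{p-2}.$$

All these steps are accepted. Indeed, $m_k(1)=O(h_k)$, so (5) fails, while $h_k^+=t^2h_k<(1-\gamma_h)h_j$ for all $j\le k$.

Assumptions L1–L5 hold, and we may take $\eta_k=t\omega_k\le t$, yet convergence is only linear. For $p=2$, we have $W_k=I$ and $\eta_k=t$. For $p=4$, we have $\eta_k=O(\|d_k\|)$, but $W_k^{-1}$ is unbounded.

**Example 2 (the projection in (3) is needed).** This example is in the spirit of [7, 8]. Run ALG 2 or ALG 3 with $r_k=0$, BFGS updating, and the unprojected $y_k$. Let $\delta_0>0$ be small and $\delta_{j+1}=\delta_j^3$. Choose a smooth function $\chi$ supported in $(2/3,3/2)$ and equal to $1$ near $1$. Put

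$$f=\tfrac12x^THx,\quad H=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad c=b-\varphi(a),\quad\varphi(a)=\sum_{j\ge0}\delta_{j+1}\chi(|a|/\delta_j).$$

Then $\varphi$ is $C^2$, with $\varphi(\pm\delta_j)=\delta_{j+1}$ and $\varphi(0)=\varphi(-2\delta_j)=0$. Its derivative vanishes at all these points.

From $x_0=(0,-\delta_0)$, both algorithms give $x_1=(\delta_0,0)$ and $W_1=H$. When $W_k=H$ and $\varphi'(a)=0$, the unit steps are

$$\begin{array}{lll}
\text{ALG 2:}&u_k=(-a-b,\,0),&x_{k+1}=(-b,\,\varphi(a)),\\
\text{ALG 3:}&u_k=(-a-\varphi(a),\,0),&x_{k+1}=(b-2\varphi(a),\,\varphi(a)).
\end{array}$$

By induction, $\varphi'$ vanishes at the first coordinates of $x_k$ and $x_k+u_k$, so $y_k=Hu_k$ and $W_{k+1}=H$. For $j\ge1$, the pair $(x_{2j},x_{2j+1})$ equals $((0,\delta_j),(-\delta_j,0))$ for ALG 2 and $((-2\delta_j,\delta_j),(\delta_j,0))$ for ALG 3.

These steps are all accepted when $\delta_0$ is small. For $k=2j$ and $k=2j+1$ we have $h_k^+=\delta_j^6/2$, whereas $h_i\ge\delta_j^2/2$ for $i\le2j$. The trial pair thus passes all $i\le 2j$, and (A1) holds. For $k=2j$, we have $m_k(1)=O(\delta_j)$, so (5) fails and (A2) holds. For $k=2j+1$, the values $\mathcal L_k$, $\mathcal L_k^+$, and $m_k(1)$ equal $\delta_j^2/2$, $0$, and $-\delta_j^2$ up to $O(\delta_j^3)$. Both tests in (A2) are then satisfied.

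Assumptions L1–L6 hold, and the linear systems are uniformly well conditioned. Nevertheless, $\|x_{2j+1}\|/\|x_{2j}\|\ge1/\sqrt5$ for all $j$.

## 5. Conclusions

Under L1–L7, convergent runs of all three algorithms of Wang and Cai are Q-superlinear, with either secant update applied to (3). The filter is handled by a running minimum of $N_k$, using only Taylor expansions at the solution. The update formula matters only in passing from the two-step rate to the one-step rate for ALG 2 and ALG 3. With unprojected gradient differences, the two-step rate remains valid and the one-step rate can fail.
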